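# How Smooth Is a Discrete Optimal Transport Map? Sharp Laws for the Convex Integration Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial defense OTAD interpolates a discrete optimal transport map by the gradient of an $L$-smooth convex function. When this is infeasible, it relaxes the constants or deletes data. We determine the cost of both repairs for the optimal matching of two independent samples of size $n$. First, in every dimension, the smallest feasible constant $L_n$ satisfies $\mathbb P(L_n\le n/b)\to e^{-b\Lambda}$, where $\Lambda$ is the mean Laplacian of the population Brenier potential. Thus $L_n$ grows linearly even when the population map is the identity. Second, deleting an expected fraction $O(K/L)$ of the pairs makes every $K$-point problem feasible, with no regularity assumption on the population map. Third, if the population map is bi-Lipschitz and $d\ne2$, then $\Theta(n/L)$ deletions are necessary and sufficient, in expectation, for all remaining pairs to lie on the gradient of one $L$-smooth convex function. In dimension two, our upper and lower bounds differ by a factor $\log n$.

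## I. Introduction

Optimal transport maps have become common components of learning systems, partly because of their regularity. The optimal map between two distributions is the gradient of a convex function [2], and it is Lipschitz when the densities and their supports are sufficiently regular [3].

Gai, Wang and Zhang [1] build an adversarial defense, OTAD, on this property. It stores a discrete optimal transport map from training inputs to features. At test time, it interpolates the $K$ nearest stored pairs by the gradient of an $l$-strongly convex, $L$-smooth function. This step is called the convex integration problem (CIP). If the CIP is infeasible, OTAD relaxes the constants or discards offending pairs. Regularity theory concerns continuous distributions, however, and does not say how often these repairs are needed.

In this paper, we ask how smooth a discrete optimal transport map is, and how many of its pairs must be discarded to reach a prescribed smoothness. We study the optimal matching between independent samples of the input and feature distributions, and obtain three results.

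1. **No deletion.** The best constant $L_n$ has an explicit limit law at scale $n$ (Theorem 1). The distributions enter only through the number $\Lambda$. We also find the limiting probability of feasibility when strong convexity is required.
2. **Deletion for local problems.** An explicit rule removes $O(Kn/L)$ pairs on average, after which every set of $K$ pairs is feasible (Theorem 2). This covers the neighborhoods of all test inputs, including adversarial ones.
3. **Deletion for the global problem.** For a bi-Lipschitz population map and $d\ne2$, the expected minimum number of deletions has order $n/L$, uniformly over $n\ge2$ and $L\ge1$ (Theorem 3).

A discrete optimal transport map therefore inherits no bounded smoothness constant from the population map. It acquires one, with exact interpolation, after an arbitrarily small fixed fraction of its pairs is removed, under the assumptions of the third result.

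Section II reviews earlier work and Section III fixes the setting. Section IV states and proves the theorems. Section V gives examples and limitations.

## II. Related works

### A. Smooth interpolation of transport maps

Taylor *et al.* [4] characterize the data that smooth strongly convex functions can interpolate. Lee and Seiler [5] express the case without function values through cyclic monotonicity. Hallin *et al.* [6] extend an empirical optimal transport map to a Lipschitz gradient, whose constant comes from a minimum mean cycle problem; see also [7]. Paty *et al.* [8] prescribe $l$ and $L$ and move the targets instead. These works show how to test or enforce smoothness on a given sample. To our knowledge, neither the order of the best constant for $d\ge2$ nor the number of necessary deletions has been determined.

### B. Regularity of random matchings

Much is known about the cost of a random matching [9], [10], its regularity above the interpoint spacing [11], and its mean squared distance from the population map [12]. Exact feasibility of the CIP depends on every cycle of the matching, so these estimates do not decide it. On the unit interval, Benjamini *et al.* [13] observe that the monotone matching has Lipschitz constant $n^{1+o(1)}$ and distortion $n^{2+o(1)}$. Theorem 1 gives a limit law for the corresponding CIP in all dimensions.

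A convex function agrees with a $C^{1,1}$ convex function outside a small part of a bounded domain [14]. This Lusin property does not imply Theorem 3. The empirical potential depends on the sample, so its exceptional set could contain every sample point.

### C. Stability of random linear programs

Isolation lemmas [15], [16] control near-ties by conditioning on all but one random input. The proof of Theorem 2 combines this idea with the classical method of touching paraboloids [19].

The closest work to Theorem 1 is that of Friedlander *et al.* [17] and Friedlander [18]. They study linear programs with Gaussian costs by a change of variables on translated optimality cones, and [18] obtains an exponential limit for the stability radius of the assignment problem with independent Gaussian entries. Step 1 of our proof of Theorem 1 is the same device. In our setting the $n^2$ costs are strongly dependent, and the densities are non-Gaussian and may jump at a boundary. The rest of the proof decouples the resulting integral and identifies the rate through the Brenier map.

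## III. Method background

### A. Optimal transport

Throughout, the input distribution $\mu$ has a bounded density $p$ that vanishes outside a bounded open convex set $\Omega\subset\mathbb R^d$. The feature distribution $\nu$ has compact support. By Brenier's theorem [2], the optimal plan for the quadratic cost is unique and is induced by a map $T=\nabla\phi$ with $\phi$ convex. We write $\operatorname{area}$ and $dA$ for $(d-1)$-dimensional Hausdorff measure.

Let $x_1,\dots,x_n\sim\mu$ and $z_1,\dots,z_n\sim\nu$ be independent. Let the permutation $\sigma$ maximize $\sum_i\langle x_i,z_{\sigma(i)}\rangle$. The *discrete optimal transport map* is
$$S_n=\{(x_i,z_{\sigma(i)})\}_{i=1}^n .$$
It is almost surely unique, even if $\nu$ has atoms.

We use two known facts. The first is *stability* [20, Theorem 5.20]. If measures on a fixed compact set converge weakly to $\mu$ and $\nu$, then optimal plans between them converge weakly to $(\mathrm{id},T)_\#\mu$.

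The second is the matching rate. If $p$ is Lipschitz and bounded away from zero on $\Omega$, then the empirical measure $\mu_n$ of $n\ge2$ independent points satisfies
$$\mathbb E\,W_2^2(\mu_n,\mu)\le C\beta_n n^{-2/d},\qquad \beta_n=\begin{cases}\log n,&d=2,\\ 1,&d\ge3.\end{cases}\tag{1}$$
See [9, Theorem 1.1] and [10, Section 6.1]. We also set $\beta_n=1$ for $d=1$, where (1) is not used.

### B. Convex integration

Let $\mathcal F_{l,L}$ be the class of $l$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient.

**Definition 1.** A finite family $\{(x_i,z_i)\}$ is *$\mathcal F_{l,L}$-integrable* if some $f\in\mathcal F_{l,L}$ has $\nabla f(x_i)=z_i$ for every $i$.

A *cycle* $\gamma$ is a cyclic sequence of at least two distinct indices. Its *gap* and *energy* are the following sums over its arcs:
$$g(\gamma)=\sum_{i\to j}\langle x_i,z_i-z_j\rangle,\qquad e(\gamma)=\frac12\sum_{i\to j}|z_i-z_j|^2 .$$
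The gap is the loss in $\sum_i\langle x_i,z_i\rangle$ when each input on the cycle takes the next feature. The family is *cyclically monotone* if all gaps are nonnegative, which means that it is optimally matched.

**Lemma 1** ([4, Theorem 4 and Remark 3], [5]). *For $0\le l<L<\infty$, a finite family is $\mathcal F_{l,L}$-integrable if and only if $\{(x_i-z_i/L,\ z_i-lx_i)\}$ is cyclically monotone. For $l=0$, this condition reads*
$$g(\gamma)\ge e(\gamma)/L\quad\text{for every cycle }\gamma.\tag{2}$$

**Definition 2.** Let $L_n$ be the infimum of the constants $L$ for which $S_n$ is $\mathcal F_{0,L}$-integrable. Let $D_n(L)$ be the smallest number of pairs whose removal makes $S_n$ $\mathcal F_{0,L}$-integrable.

## IV. Smoothness of discrete transport maps

### A. The CIP on the whole sample

**Definition 3.** The pair $(\mu,T)$ is *admissible* if one of the following holds.

- **(A1)** The density $p$ is Lipschitz on $\mathbb R^d$.
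- **(A2)** The density $p$ is Lipschitz and bounded away from zero on $\Omega$, and $T$ extends to a continuous, strictly monotone map on $\overline\Omega$.

In either case we set
$$\Lambda=\int_\Omega p\;d(\Delta\phi),$$
where the distributional Laplacian $\Delta\phi$ is a nonnegative measure.

Condition (A1) places no restriction on $T$, and the jumps of $T$ contribute to $\Lambda$. When $(\nu,\nabla\phi^*)$ is admissible, we denote its constant by $\Lambda^*$.

**Theorem 1.** *Let $(\mu,T)$ be admissible and let $a,b>0$.*

*(i) As $n\to\infty$,*
$$\mathbb P(L_n\le n/b)\longrightarrow e^{-b\Lambda}.$$

*(ii) If $(\nu,\nabla\phi^*)$ is also admissible, then*
$$\mathbb P\big(S_n\text{ is }\mathcal F_{a/n,\,n/b}\text{-integrable}\big)\longrightarrow e^{-a\Lambda^*-b\Lambda}.$$

*Proof.* We first prove (ii). Put $l=a/n$ and $t=b/n$, let $q$ be the density of $\nu$, and call the probability $P_n$. Choose $R$ so that both supports lie in the ball of radius $R-1$ about the origin. Constants $C$ do not depend on $n$ or on the parameter $\eta$ below. Both forms of admissibility give
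$$\int_{\mathbb R^d}\operatorname*{osc}_{B(x,r)}p\;dx\le Cr,\qquad 0<r\le1,\tag{3}$$
and likewise for $q$.

*Step 1: an exact formula.* For $u,v\in(\mathbb R^d)^n$, let $\tau$ be an optimal permutation, and define
$$\xi_i=\frac{u_i+tv_{\tau(i)}}{1-lt},\qquad \zeta_i=\frac{v_{\tau(i)}+lu_i}{1-lt}.$$
Then $\xi_i=u_i+t\zeta_i$ and $\zeta_i=v_{\tau(i)}+l\xi_i$.

For a permutation $\pi$, let $E_\pi$ be the set of samples for which $\{(x_i,z_{\pi(i)})\}$ is $\mathcal F_{l,1/t}$-integrable. On $E_\pi$ the permutation $\pi$ is optimal. These sets therefore overlap only in null sets, and $P_n=\sum_\pi\mathbb P(E_\pi)$.

By Lemma 1, $E_\pi$ is the image of $\{(u,v):\pi\text{ is optimal}\}$ under the linear map $x_i=\xi_i$, $z_{\pi(i)}=\zeta_i$. This map has Jacobian $(1-lt)^{-nd}$. The optimality regions tile the space up to null sets, so
$$P_n=(1-lt)^{-nd}\int\prod_{i=1}^n p(u_i+t\zeta_i)\,q(v_{\tau(i)}+l\xi_i)\;du\,dv.\tag{4}$$
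The prefactor tends to one.

*Step 2: decoupling.* Fix $\eta\in(0,1)$. Choose a smooth, compactly supported vector field $G$ with $|G|\le R$ and
$$\int|\nabla p|\,|G-T|\le\eta\ \text{ under (A1)},\qquad \sup_{\overline\Omega}|G-T|\le\eta\ \text{ under (A2)}.$$
With $\mathbf n$ the outer normal, integration by parts gives
$$\Lambda=-\int_\Omega\langle\nabla p,T\rangle+\int_{\partial\Omega}p\,\langle T,\mathbf n\rangle\,dA .$$
The boundary term uses the inner trace of $p$ and vanishes under (A1). The same formula for $G$ shows that $|\int p\operatorname{div}G-\Lambda|\le C\eta$. Choose $G^*$ in the same way for $(\nu,\nabla\phi^*)$.

Replace $\zeta_i$ by $G(u_i)$ and $\xi_i$ by $G^*(v_{\tau(i)})$ in (4). The integral then factorizes, and the changes of variables $u\mapsto u+tG(u)$ and $v\mapsto v+lG^*(v)$ give
$$\Big(\int p(u+tG(u))\,du\Big)^n\Big(\int q(v+lG^*(v))\,dv\Big)^n\longrightarrow \exp\Big(-b\!\int p\operatorname{div}G-a\!\int q\operatorname{div}G^*\Big).\tag{5}$$

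To bound the replacement error, set
$$\bar p(u)=\sup_{|y|\le R}p(u+ty),\qquad \bar q(v)=\sup_{|y|\le R}q(v+ly).$$
By (3), their integrals $m$ and $m^*$ lie in $[1,1+C/n]$. Both the original and the replaced integrand vanish unless all $\bar p(u_i)$ and $\bar q(v_j)$ are positive. In that case $|\xi_i|,|\zeta_i|\le R$ for large $n$.

From now on, let the $u_i$ and $v_j$ be independent with densities $\bar p/m$ and $\bar q/m^*$. Each of the two integrals equals $(mm^*)^n$ times the expectation of a product of $2n$ ratios in $[0,1]$. We have $(mm^*)^n\le C$, and two such products differ by at most the sum of the differences of their factors. By exchangeability, the replacement error is at most $C(\varepsilon_n+\varepsilon_n^*)$, where
$$\varepsilon_n=n\,\mathbb E\int_{\{\bar p>0\}}\big|p(u+t\zeta(u))-p(u+tG(u))\big|\,du .$$
Here $\zeta(u)$ is the value of $\zeta_1$ when $u_1$ is set to $u$, and $\varepsilon_n^*$ is the symmetric quantity for $q$.

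*Step 3: $\limsup\varepsilon_n\le C\eta$.* The laws of $u_1$ and $v_1$ converge to $\mu$ and $\nu$ in total variation. The two empirical measures therefore converge weakly, in probability, to $\mu$ and $\nu$. Note also that $\zeta_1=v_{\tau(1)}+O(1/n)$.

Assume (A1). Stability and exchangeability give $\mathbb E|\zeta_1-G'(u_1)|\to\int|T-G'|\,d\mu$ for every bounded continuous $G'$. Approximating $T$ in $L^1(\mu)$, we obtain $\mathbb E\int|\zeta(u)-T(u)|\,d\mu(u)\to0$. The integrand is bounded, and the finite measure $|\nabla p|\,du$ is absolutely continuous with respect to $\mu$. Hence the same limit holds for this measure. Rademacher's theorem and dominated convergence give
$$\int\sup_{|y|\le R}\Big|\frac{p(u+ty)-p(u)}t-\langle\nabla p(u),y\rangle\Big|\,du\longrightarrow0 .$$
Thus $\limsup\varepsilon_n\le b\int|\nabla p|\,|T-G|\le b\eta$.

Assume (A2). Consider any sequence of configurations whose empirical measures converge to $\mu$ and $\nu$. Choose $u_1\in\{\bar p>0\}$ arbitrarily in each, which does not affect the limits. Let $(x,z)$ be a limit point of $(u_1,\zeta_1)$. Then $x\in\overline\Omega$ and $z=T(w)$ for some $w\in\overline\Omega$.

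By stability, every point of the graph of $T$ over $\overline\Omega$ is a limit of matched pairs. Since optimal matchings are monotone, $\langle T(y)-T(w),y-x\rangle\ge0$ for all $y\in\overline\Omega$. At $y=(x+w)/2$ this contradicts strict monotonicity unless $w=x$. Hence $z=T(x)$.

It follows that $|\zeta(u)-G(u)|\le2\eta$ throughout $\{\bar p>0\}$, with probability tending to one. On that event, (3) and the change of variables $u\mapsto u+tG(u)$ bound the integral in $\varepsilon_n$ by $Ct\eta$ for large $n$. On the complement, the integral is at most $Ct$. Again $\limsup\varepsilon_n\le C\eta$.

The same argument applies to $\varepsilon_n^*$. Combining these bounds with (5) and letting $\eta\to0$ proves (ii).

For (i), take $l=0$ and change variables only in the inputs, identifying permutations that give the same vector of features. Formula (4) becomes
$$\mathbb P(L_n\le1/t)=\int\prod_i p(u_i+tv_{\tau(i)})\,du\,d\nu^{\otimes n}(v).$$
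Steps 2 and 3 apply with $v_j\sim\nu$ and without the factors involving $q$. ∎

### B. The CIP on neighborhoods

OTAD solves the CIP on $K$ pairs at a time. We show that a single pruning step makes all these problems feasible.

**Definition 4.** In a cyclically monotone family $\{(x_i,z_i)\}$, the *margin* $\kappa_i$ is the largest $\kappa\in[0,\infty]$ such that $g(\gamma)\ge\frac\kappa2|z_i-z_j|^2$ whenever $z_j\ne z_i$ and the cycle $\gamma$ contains the arc $i\to j$.

All margins can be found by one all-pairs shortest path computation.

We will also use leave-one-out cells. Given $x_2,\dots,x_n$ and all features, let $-\psi_j$ be the optimal value of matching these inputs to the features with index different from $j$. The best matching that gives $z_j$ to $x_1$ has value $\langle x_1,z_j\rangle-\psi_j$. Therefore $x_1$ receives $z_j$ when it lies in the convex cell
$$V_j=\{x\in\Omega:\langle x,z_j\rangle-\psi_j\ge\langle x,z_k\rangle-\psi_k\text{ for all }k\}.\tag{6}$$
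These cells do not depend on $x_1$.

**Theorem 2.** *Let $\nu$ be supported in a ball of radius $R$, and put $M=R\,\|p\|_\infty\operatorname{area}(\partial\Omega)$. The margins of $S_n$ satisfy*
$$\mathbb P(\kappa_i<\varepsilon)\le M\varepsilon\qquad\text{for all }n,\ i\text{ and }\varepsilon>0.\tag{7}$$
*Deleting the pairs with $\kappa_i<K/L$ removes at most $MKn/L$ pairs in expectation. Every set of at most $K$ remaining pairs is $\mathcal F_{0,L}$-integrable.*

*Proof.* Translating all features changes no gap or energy, so assume $|z_j|\le R$. Condition on everything except $x_1$. For $u\in\mathbb R^d$, let $k=k(u)$ be the first index that maximizes $\langle u,z_k\rangle-\psi_k+\frac\varepsilon2|z_k|^2$. Put $\Theta(u)=u+\varepsilon z_k$. Expanding the square shows that $x=\Theta(u)$ satisfies
$$\langle x,z_k\rangle-\psi_k\ge\langle x,z_j\rangle-\psi_j+\tfrac\varepsilon2|z_k-z_j|^2\qquad\text{for all }j.\tag{8}$$
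In particular, $x$ determines $z_k$ and hence $u$. Thus $\Theta$ is an injective piecewise translation, and it preserves volume.

Suppose that $x_1=\Theta(u)$. By (8), $x_1$ receives the feature $z_k$, and every matching that gives it $z_j$ loses at least $\frac\varepsilon2|z_k-z_j|^2$. Hence $\kappa_1\ge\varepsilon$.

Every point of $\Omega$ at distance more than $\varepsilon R$ from $\partial\Omega$ is mapped into $\Omega$. By convexity, the other points of $\Omega$ have volume at most $\varepsilon R\operatorname{area}(\partial\Omega)$. The same bound therefore holds for the volume of $\Omega\setminus\Theta(\mathbb R^d)$, which proves (7).

Finally, let $\gamma$ be a cycle on at most $K$ remaining pairs. The arc leaving $i$ contributes at most $g(\gamma)/\kappa_i\le Lg(\gamma)/K$ to the energy. Hence $e(\gamma)\le Lg(\gamma)$, which is (2). ∎

### C. Restoring global smoothness by deletion

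Theorem 2 gives nothing for $K=n$ and fixed $L$. When the population map is regular, a different argument removes the factor $K$.

**Theorem 3.** *Let $p$ be Lipschitz and bounded away from zero on $\Omega$. Let $\nu=(\nabla\phi)_\#\mu$ with $\phi\in\mathcal F_{l_0,L_0}$ and $l_0>0$. There are constants $c,C>0$, depending only on $d,\Omega,p,l_0,L_0$, such that for all $n\ge2$ and $L\ge1$,*
$$c\,\frac nL\le\mathbb E\,D_n(L)\le C\beta_n\,\frac nL .\tag{9}$$
*Here $\beta_n=1$ for $d\ne2$ and $\beta_n=\log n$ for $d=2$.*

*Moreover, let $x'\sim\mu$ be an independent test input and let $2\le K\le n$. With probability at least $c/L$, the $K$ pairs of $S_n$ whose inputs are nearest to $x'$ are not $\mathcal F_{0,L}$-integrable.*

Put $r_0=n^{-1/d}$ and $w_j=T^{-1}(z_j)$. The $w_j$ are independent with law $\mu$.

For the upper bound, we move the input matched to $z_j$ slightly toward $w_j$, for every $j$. This makes the CIP feasible. We then show that each single move changes the *law* of the matched sample only slightly. The size of that change is controlled by a weighted perimeter of the cells (6).

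Discard the cells with empty interior. For the others, define
$$\Gamma_{jk}=V_j\cap V_k,\qquad I=\sum_{j\ne k}\int_{\Gamma_{jk}}|x-w_j|\,dA .$$

**Lemma 2.** *Under the assumptions of Theorem 3, $\mathbb E I\le C\beta_n$ for $d\ge2$.*

*Proof.* Define $h(x)=|x-w_j|$ on the interior of $V_j$.

*Step 1: the mean square of $h$.* We use the comparison argument of [12]. The divergence $\phi(x)-\phi(w)-\langle T(w),x-w\rangle$ lies between $\frac{l_0}2|x-w|^2$ and $\frac{L_0}2|x-w|^2$. Its sum over the pairs $(x_i,w_{\pi(i)})$ is minimized by $\pi=\sigma$. Comparing $\sigma$ with the quadratic optimal matching of the $x_i$ to the $w_j$, and using (1), gives
$$\mathbb E\int_\Omega h^2\le C\,\mathbb E|x_1-w_{\sigma(1)}|^2\le C\beta_nr_0^2 .\tag{10}$$

*Step 2: a large displacement occupies volume.* Let $x\in V_j$, $\rho=|x-w_j|>0$ and $\bar x=(x+w_j)/2$. Suppose that $y\in V_k$ and $|y-\bar x|\le l_0\rho/(16L_0)$. Then $|w_j-y|\ge\rho/4$ and $|y-x|\le\rho$. From (6) we have $\langle z_k-z_j,y-x\rangle\ge0$. Since $y-x=(w_j-y)+2(y-\bar x)$,
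$$\begin{aligned}L_0\rho\,|w_k-y|&\ge\langle z_k-T(y),y-x\rangle\ge\langle T(w_j)-T(y),y-x\rangle\\&\ge l_0|w_j-y|^2-2L_0|w_j-y|\,|y-\bar x|\ge l_0\rho^2/32 .\end{aligned}$$
Thus $h\ge c\rho$ almost everywhere on $\Omega\cap B(\bar x,l_0\rho/(16L_0))$. By convexity of $\Omega$, this set has volume at least $c\rho^d$.

*Step 3: a partition into cubes.* Fix a half-open cube $Q_0\supset\Omega$ whose side is at least $\operatorname{diam}\Omega$, at most $C$, and equal to $2^Jr_0$ for an integer $J\ge0$. For a dyadic subcube $Q$ of side $r_Q$, let
$$\rho_Q=\sup\{|x-w_j|:\ x\in Q\cap V_j\text{ for some }j\},$$
with $\sup\emptyset=0$. Starting from $Q_0$, subdivide a cube whenever $r_Q>r_0$ and $\rho_Q\le r_Q$. Every final cube has $\rho_Q\le2r_Q$, and has either $r_Q=r_0$ or $\rho_Q>r_Q$.

By Step 2, each final cube of side $r>r_0$ has, within distance $Cr$, a set of volume at least $cr^d$ on which $h\ge cr$. For fixed $r$, these sets have bounded overlap. Writing $\lambda_Q=r_Q/r_0$ and summing over dyadic $r$, we obtain
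$$\sum_{Q\text{ final}}r_Q^d\lambda_Q^2\le C+\frac C{r_0^2}\sum_r r^2\operatorname{vol}\{h\ge cr\}\le C+\frac C{r_0^2}\int_\Omega h^2.\tag{11}$$

*Step 4: the area in one cube.* Fix a final cube $Q$ with center $x_Q$, and write $r=r_Q$ and $\lambda=\lambda_Q$. Almost surely no $z_j-z_k$ is parallel to a coordinate axis, so the sets $\Gamma_{jk}$ meet $\partial Q$ in zero area.

The vector field equal to $z_j-T(x_Q)$ on $V_j$ has norm at most $Cr$ in $Q\cap\Omega$. Its normal jump across $\Gamma_{jk}$ is $|z_j-z_k|$. The divergence theorem on the convex set $Q\cap\Omega$ gives
$$\sum_{j<k}|z_j-z_k|\operatorname{area}(\Gamma_{jk}\cap Q)\le Cr^d .$$
So the pairs with $|z_j-z_k|\ge r_0/\lambda$ contribute total area at most $Cr^d\lambda/r_0$.

Let $N_Q$ count the pairs $j<k$ such that $|z_j-z_k|<r_0/\lambda$ and both $w_j,w_k$ lie within $2r$ of $Q$. Every other pair with $\Gamma_{jk}\cap Q\neq\emptyset$ is counted by $N_Q$, and contributes area at most $Cr^{d-1}$. The weight $|x-w_j|$ is at most $2r$, so the contribution of $Q$ to $I$ is at most
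$$Cr^d(\lambda^2+N_Q)\le Cr^d(\lambda^2+\lambda^{-2}N_Q^2).\tag{12}$$

Now define $N_Q$ in the same way for every dyadic cube, final or not. Independence and boundedness of $p$ give $\mathbb EN_Q\le Cn^2r^d(r_0/\lambda)^d=C$. Separating equal, disjoint and overlapping pairs of indices gives
$$\mathbb EN_Q^2\le\mathbb EN_Q+(\mathbb EN_Q)^2+Cn^3r^d(r_0/\lambda)^{2d}\le C .$$
The last term in (12), summed over all dyadic cubes, thus has expectation at most $C\sum_{k\ge0}4^{-k}$. The first term, summed over final cubes, is bounded by (10) and (11). ∎

*Proof of Theorem 3.*

*Upper bound.* For $d=1$, condition (2) for two-point cycles says that all difference quotients lie in $[0,L]$. Piecewise linear interpolation then solves the CIP, so Theorem 2 with $K=2$ gives the bound. Now let $d\ge2$. Since $D_n\le n$, we may assume that $\theta=L_0/L\le1/2$.

Condition on the features, and let $Y_j$ be the input matched to $z_j$. The vector $Y$ has density
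$$F(y)=n!\prod_jp(y_j)\;\mathbf 1\big\{\{(y_j,z_j)\}\text{ is cyclically monotone}\big\}.$$
For any $y\in(\mathbb R^d)^n$, let $D(y)$ be the least number of deletions that makes $\{(y_j,z_j)\}$ $\mathcal F_{0,L}$-integrable. Changing one $y_j$ changes $D$ by at most one. Let $H_j$ be the map that replaces $y_j$ by $(1-\theta)y_j+\theta w_j$.

The family $\{(w_j,z_j)\}$ is interpolated by $\nabla\phi$, so its gaps are at least $e(\gamma)/L_0$. The gaps of $Y$ are nonnegative, and gaps are linear in the inputs. Hence the gaps of $H_1\cdots H_nY$ are at least $\theta e(\gamma)/L_0=e(\gamma)/L$. By Lemma 1, $D(H_1\cdots H_nY)=0$.

Let $F_j$ be the density of $H_jY$. The densities $F$ and $F_j$ have the same marginal in $(y_k)_{k\ne j}$. The function $D\circ H_1\cdots H_{j-1}$ has oscillation at most one in $y_j$. Telescoping therefore gives
$$\mathbb E[D_n(L)\mid z]=\sum_j\int D(H_1\cdots H_{j-1}y)\,(F-F_j)(y)\,dy\le\frac12\sum_j\|F-F_j\|_1 .\tag{13}$$

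For a function $f$ on $\mathbb R^d$, let $f^{(j)}$ be the density of the image of $f\,dx$ under $x\mapsto(1-\theta)x+\theta w_j$. If $f$ has compact support and bounded variation, with gradient measure $\nabla f$, then
$$\|f-f^{(j)}\|_1\le2\theta\Big(d\,\|f\|_1+\int|x-w_j|\;d|\nabla f|\Big).\tag{14}$$
For smooth $f$, this follows by differentiating $e^{sd}f(w_j+e^s(x-w_j))$ in $s$ and integrating up to $s=-\log(1-\theta)\le2\theta$. Mollification gives the general case.

Fix $(y_k)_{k\ne j}$. The density $F$ vanishes unless these inputs are optimally matched to $(z_k)_{k\ne j}$. If they are, the allowed values of $y_j$ form the cell $V_j$ built from these $n-1$ inputs. The cells do not depend on the order of the inputs, and almost surely exactly one of the $(n-1)!$ orders is optimal. Consequently,
$$\|F-F_j\|_1=n\,\mathbb E\Big[\big\|p\mathbf 1_{V_j}-(p\mathbf 1_{V_j})^{(j)}\big\|_1\;\Big|\;z\Big].$$

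Apply (14) and sum over $j$. The cells partition $\Omega$ up to null sets. The masses, the gradient of $p$ inside $\Omega$, and the jumps on $\partial\Omega$ contribute a constant in total. The interior jumps contribute at most $\|p\|_\infty I$. By (13) and Lemma 2,
$$\mathbb ED_n(L)\le Cn\theta\,(1+\mathbb EI)\le C\beta_n\,n/L .$$

*Lower bound.* The density of $\nu$ is bounded above, and is bounded below on $T(\Omega)$. Optimally match the first $n-1$ inputs to the first $n-1$ features, and relabel the pairs as $(x_i,z_i)$. Let $\kappa_i$ be their margins. Let $\kappa_i^*$ be the margins after inputs and features are interchanged. For $\eta\in(0,1)$, call $i$ *good* if the following hold:

- $\kappa_i\ge\eta$ and $\kappa_i^*\ge\eta$;
- $x_i$ is at distance at least $\eta r_0$ from the other inputs and from $\partial\Omega$;
- $z_i$ is at distance at least $\eta r_0$ from the other features and from $\partial T(\Omega)$.

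Apply (7) in both directions, and use the density bounds and the bi-Lipschitz property of $T$. The expected fraction of indices that are not good is then at most $C\eta$. Fix $\eta$ so that this is at most $1/2$, and put $\rho=\eta^2r_0/6$.

Suppose that $i$ is good and that the last two sample points satisfy
$$x_n=x_i+\xi,\quad z_n=z_i+\zeta,\quad|\xi|,|\zeta|\le\rho,\quad0<\langle\xi,\zeta\rangle<|\zeta|^2/L.\tag{15}$$
We claim that the family remains cyclically monotone when $(x_n,z_n)$ is added.

Let $P$ be a path through indices other than $i$ and $n$, starting at $k$ and ending at $j$. Let $g(P;x,z)$ be the gap of the cycle obtained by closing $P$ with a pair $(x,z)$. Put
$$s=\max(|z_i-z_k|,\ |x_i-x_j|)\ge\eta r_0 .$$
Interchanging inputs and features while reversing a cycle preserves its gap. The two margins therefore give $g(P;x_i,z_i)\ge\eta s^2/2\ge3\rho s$. For $|\xi'|,|\zeta'|\le\rho$, it follows that
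$$g(P;x_i+\xi',z_i+\zeta')=g(P;x_i,z_i)+\langle\xi',z_i-z_k\rangle+\langle x_i-x_j,\zeta'\rangle+\langle\xi',\zeta'\rangle\ge0 .$$
This handles the cycles that contain $n$ but not $i$. A cycle $n\to P_1\to i\to P_2\to n$ has gap
$$g(P_1;x_n,z_i)+g(P_2;x_i,z_n)+\langle\xi,\zeta\rangle\ge0,$$
where an empty path contributes zero. This proves the claim, so the enlarged family is $S_n$. Its two-point cycle on $\{i,n\}$ has gap $\langle\xi,\zeta\rangle$ and energy $|\zeta|^2$, and hence violates (2).

Call two pairs of $S_n$ an *obstruction* if they violate (2), their inputs are within $\rho$ of each other, and both inputs are more than $4\rho$ from all other inputs and from $\partial\Omega$. Distinct obstructions are disjoint, so their number $N$ is at most $D_n(L)$. Since $\eta r_0\ge6\rho$, event (15) produces an obstruction.

For each good $i$, event (15) has conditional probability at least $c\rho^{2d}/L$. Indeed, when $|\zeta|\ge\rho/2$, it allows $\xi$ to range over a slab of width at least $\rho/(2L)$ adjoining the center of its ball. These events are disjoint for different $i$. The inputs and the features are separately exchangeable, so
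$$2\,\mathbb EN=n^2\,\mathbb P\big((x_n,z_n)\text{ is a pair of an obstruction}\big)\ge n^2\cdot\frac{n-1}2\cdot\frac{c\rho^{2d}}L\ge\frac{c'n}L .$$
This proves the lower bound in (9).

Finally, for each obstruction take the ball of radius $\rho$ about one of its inputs. These balls are disjoint and each has $\mu$-measure at least $c/n$. A test input in such a ball has the two inputs of the obstruction as its nearest neighbors. Its CIP is therefore infeasible, and this happens with probability at least $c\,\mathbb EN/n\ge c'/L$. ∎

## V. Examples and limitations

### A. The identity map

If $\mu=\nu$ is admissible, then $\phi(x)=|x|^2/2$ and $\Lambda=\Lambda^*=d$. Theorem 1 gives
$$\frac{L_n}{nd}\ \xrightarrow{\ \text{law}\ }\ \frac1{\mathcal E},$$
where $\mathcal E$ is a standard exponential variable. Applying part (i) in both directions, together with part (ii), shows that the best feasible condition number $L/l$ has order $n^2$ in probability.

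The uniform distribution on $[0,1]$ provides an independent check. The classical formula for uniform spacings gives $\mathbb P(L_n\le L\mid z)=(1-(\max z_j-\min z_j)/L)_+^n$. At $L=n/b$ this tends to $e^{-b}$, as predicted.

### B. Collapsed features

Suppose that $p$ satisfies (A1) and that the features take finitely many values $c_1,\dots,c_m$. Let $\Sigma_{jk}$ be the boundary between the regions sent to $c_j$ and $c_k$. Then
$$\Lambda=\sum_{j<k}|c_j-c_k|\int_{\Sigma_{jk}}p\,dA .$$
If the density is positive somewhere on a facet between two regions, then $L_n$ has order $n$, just as for the identity. A discontinuous population map changes the constant but not the order.

### C. Compared to Lipschitz extension

A union bound gives $\mathbb P(\min_{i\ne j}|x_i-x_j|<\delta)\le Cn^2\delta^d$. The ordinary Lipschitz constant of $S_n$ is therefore $O(n^{2/d})$ in probability, and Kirszbraun's theorem extends the map with the same constant. For $d\ge3$ this is $o(n)$. The linear growth in Theorem 1 thus comes from requiring the extension to be the gradient of a convex function.

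### D. Limitations of the model

We assume that the features are independent of the inputs before matching. The features of a trained network depend on its inputs, so the theorems concern the transport model that motivates OTAD and do not describe a particular network. The dimension is fixed in Theorems 1 and 3. Theorem 2 guarantees that each local problem is feasible, but it does not guarantee continuity when the neighborhood changes. Theorem 3 gives one globally Lipschitz map, but no efficient algorithm for choosing the deleted pairs.

## VI. Conclusion and discussion

We have quantified the two repairs for an infeasible CIP. Without deletion, the global constant has order $n$ whenever $\Lambda>0$. Even the best constant on a random test neighborhood has infinite mean in the setting of Theorem 3, as long as the potential is kept convex. With deletion, a fraction of order $1/L$ is necessary and sufficient for global $L$-smoothness when the population map is bi-Lipschitz and $d\ne2$. Three questions remain open.

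**The planar case:** We have not removed the factor $\log n$ for $d=2$. It enters only through (10). Contracting toward a smoothed empirical map in place of $T^{-1}$ might avoid it.

**Rough population maps:** Theorem 1(i) under (A1) and Theorem 2 need no regularity of $T$. Does $\mathbb ED_n(L)\le Cn/L$ also hold under (A1) alone?

**The law of the deletion count:** Theorem 1 identifies the limit of $\mathbb P(D_n(n/b)=0)$. Is $D_n(n/b)$ asymptotically Poisson with mean $b\Lambda$, or do long violated cycles overlap often enough to change the law?
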